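# Truth Discovery in the Mirror: A Sharp Anna Karenina Principle for Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Anna Karenina principle of Meir et al. relates a worker's competence to her average distance from the other workers. It is exact for squared Euclidean distance and unbiased noise. For general metrics and symmetric noise, it has a slack as large as the mean error of the whole crowd.

We replace this slack by the mean error of a vanishing fraction of best workers. In any normed space, under independent symmetric noise, a polynomial-time algorithm that sees only pairwise distances estimates the errors of all $n$ workers to within $2+o(1)$ times the mean error of the best $n^{1/2+\gamma}$ workers, for any fixed $\gamma>0$. Nothing is assumed about dimension or moments. Both the constant $2$ and the exponent $1/2$ are optimal. We also show that under bounded symmetric noise, a growing crowd reveals the errors exactly in every separable metric space.

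> "…just the same as our drawing room, only the things go the other way."
> — Lewis Carroll, *Through the Looking-Glass*

## 1 Introduction

Suppose that volunteers forecast a month of daily temperatures, and we must decide whom to trust before the month begins. A forecast may be judged by its total miss, by its worst miss, or in many other ways. A method that reads only the distances between answers applies to all these choices at once.

Meir et al. (2023) studied the simplest such method, which scores worker $i$ by her average distance $\pi_i$ from the others. Let $f_i$ be her *fault*, the expected distance from the truth given her type $t_i$, and let $\mu$ be the mean fault. For squared distance in an inner-product space, their *Anna Karenina principle* says that $E[\pi_i\mid t_i]$ equals $f_i+\mu$ minus a bias term. For a general metric and symmetric noise it becomes

$$\max\{\mu,f_i\}\le E[\pi_i\mid t_i]\le f_i+\mu. \tag{1}$$

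For workers much better than average, these bounds say little. The loss is real: Section 5 exhibits symmetric noise under which every good worker has a larger average distance than every poor one. We show that the missing information is still in the distance matrix.

**Theorem (sharp Anna Karenina principle, informal).** *Under symmetric noise in any normed space, the pairwise distances determine every worker's error up to about twice the mean error of the best $K$ workers, once $K$ is somewhat larger than $\sqrt n$.*

The reason is that a group of poor workers who agree with each other has a distant mirror image that looks just like it. Only a group near the truth is close to its own image.

### 1.1 Contribution and paper structure

Section 2 contains the definitions. Section 3 introduces the *mirror score*, a one-line recursion that includes average distance as a special case. We prove a version of (1) for it, for arbitrary noise and with an explicit bias term, in which a lower-tail mean replaces $\mu$. We also obtain exact recovery in the limit under the weaker symmetry assumption of Meir et al.

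Section 4 proves the main result, Theorem 6, for finite crowds. It also shows that neither the constant nor the exponent can be improved, and that symmetry cannot be relaxed to zero bias. Section 5 applies the result to selecting an answer.

### 1.2 Related work

**Average similarity.** Kobayashi (2018) and Kurvers et al. (2019) used average similarity for text and binary labels. The closest work to ours is Meir et al. (2023). A version of their principle conditional on the reported label appears in Meir et al. (2024). Their inner-product identity is already exact and needs no symmetry. Our improvement concerns the general-domain principle, for which we know of no guarantee stronger than (1).

**Domain-specific algorithms.** Estimating a common center from samples of unknown, unequal quality is well studied in Euclidean space (Chierichetti et al. 2014; Devroye et al. 2023; Compton and Valiant 2024; Diakonikolas et al. 2025; Han, Shetty, and Shkrob 2026). These works use coordinates and assumptions on the shape of the noise, and obtain finer rates in their models. The threshold $\sqrt n$ is familiar there from the analysis of the median.

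**General labels.** Braylan and Lease (2020) and Kawase, Kuroki, and Miyauchi (2019) estimate competence from pairwise distances or similarities. In any metric space, if a *majority* of the answers lie within $\rho$ of the truth, one can select an answer within $3\rho$ (Hsu and Sabato 2016, building on Nemirovsky and Yudin). Under symmetry we get the factor $3+o(1)$ from $n^{1/2+\gamma}$ such answers.

**Borrowed ideas.** Finding a center of symmetry by repeating an isometry-invariant operation goes back to Mazur and Ulam (1932). Our recursion interpolates between average distance and Dress's (1984) map $g\mapsto\frac12\big(g+\sup_y[d(\cdot,y)-g(y)]\big)$, whose non-expansiveness it shares; see Lang (2013, Proposition 3.1). The function $\delta$ below is a distance to a measure in the sense of Chazal, Cohen-Steiner, and Mérigot (2011). Section 3.2 draws on the duality between maximum matchings and minimum stars (Fekete and Meijer 2000).

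## 2 Preliminaries

Answers lie in a separable metric space $(Z,d)$ with an unknown truth $z$. We write $r(x)=d(x,z)$. The $n$ workers submit independent reports $s_1,\dots,s_n$, and an estimator sees only the matrix $D$ with entries $d_{ij}=d(s_i,s_j)$.

**Noise model.** In the *population model* of Meir et al., types are i.i.d. and each type determines a distribution of reports. The reports are then i.i.d., and we call their law $\nu$. Our main theorem does not need identical distributions.

A *reflection* is an isometry $\phi$ of $Z$ with $\phi\circ\phi=\mathrm{id}$ and $d(x,\phi x)=2r(x)$ for all $x$. Every normed space has the reflection $\phi x=2z-x$, and hyperbolic space has one too. A reflection fixes $z$, preserves $r$, and satisfies $d(\phi x,y)=d(x,\phi y)$. The triangle inequality therefore gives

$$d(x,y)+d(x,\phi y)\ge2\max\{r(x),r(y)\}. \tag{2}$$

The noise is *symmetric* if $\phi s_i$ has the same law as $s_i$ for every $i$. We assume that $Z$ has a reflection everywhere except in Section 3.2.

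**Workers' competence.** The *error* of worker $i$ is $e_i=r(s_i)$, so $f_i=E[e_i\mid t_i]$. Order the errors as $e_{(1)}\le\dots\le e_{(n)}$ and set

$$m_K=\frac1K\sum_{i\le K}e_{(i)}.$$

Given the types, the expectation of $m_K$ is at most the mean of the $K$ smallest faults.

For a running example, let $Z_n=\mathbb R^n\times\mathbb R^n$ with norm $\|x\|_1+\|y\|_\infty$ and $z=0$. Write $\mathbf 1_j$ for the $j$-th unit vector. Take $n=10$. Three good workers report $\pm(\mathbf 1_j,0)$ and seven poor workers report $\pm(0,4\cdot\mathbf 1_j)$, where $j$ is the worker's index. Distances are $2$ between good workers, $4$ between poor workers, and $5$ across. Every row of $D$ sums to $39$, so average distance cannot tell the workers apart.

**Tail averages.** Let $\omega$ be a finite measure of mass $|\omega|$, and let $0<q\le|\omega|$. Define

$$\operatorname{Top}F=\sup\Big\{\frac1q\int F\,d\sigma:\ 0\le\sigma\le\omega,\ |\sigma|=q\Big\},\qquad \operatorname{Low}F=-\operatorname{Top}(-F).$$

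For unit masses these are the means of the $q$ largest and the $q$ smallest values. Both are monotone and commute with adding constants, so both are 1-Lipschitz in the supremum norm. Using the same $\sigma$ in both terms gives

$$\operatorname{Low}F+\operatorname{Top}F'\ge\operatorname{Low}(F+F'). \tag{3}$$

We also use the standard formula (Rockafellar and Uryasev 2002)

$$\operatorname{Top}F=\inf_\theta\Big\{\theta+\frac1q\int_\theta^\infty\omega(F>\theta')\,d\theta'\Big\}, \tag{4}$$

where $\theta$ may be restricted to any interval containing the values of $F$ on the support of $\omega$.

## 3 Fault Estimation

The *mirror scores* of $(\omega,q)$ are defined by $g_0=0$ and

$$g_{\ell+1}(x)=\tfrac12\operatorname{Low}\big[d(x,\cdot)+g_\ell\big]+\tfrac12\operatorname{Top}\big[d(x,\cdot)-g_\ell\big]. \tag{5}$$

Each $g_\ell$ is 1-Lipschitz. If $\omega$ is carried by the reports, their scores can be computed from $D$. For $q=|\omega|$ the two occurrences of $g_\ell$ cancel, and the score is the average distance. For unit masses and $q=3$, the running example gives:

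| worker | error | $\pi_i$ | $g_1$ | $g_2$ | $g_3$ | limit |
|---|---|---|---|---|---|---|
| good | 1 | 4.33 | 3.17 | 2.83 | 2.50 | 1.67 |
| poor | 4 | 4.33 | 3.83 | 4.17 | 4.39 | 4.67 |

We first analyze the scores of $(\nu,\alpha)$, where $\nu$ is a probability measure with $\mu=\int r\,d\nu<\infty$ and $0<\alpha\le1$. Put

$$\delta(x)=\operatorname{Low}d(x,\cdot),\qquad \mu_\alpha=\delta(z),\qquad \beta=\sup_{F\text{ 1-Lipschitz}}\big|\operatorname{Top}F-\operatorname{Top}(F\circ\phi)\big|.$$

Thus $\mu_\alpha$ is the mean error of the best $\alpha$ fraction of the answers. The *bias* $\beta$ vanishes for symmetric noise. In a normed space, if each type is symmetric about its own point within $b$ of $z$, then $\nu$ and its reflection can be coupled within distance $2b$, so $\beta\le2b$.

**Theorem 1 (Anna Karenina principle for the mirror score).** *For every such $\nu$ and $\alpha$, every $x\in Z$ and every $\ell\ge1$, with $\lambda=2^{1-\ell}$,*

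$$\max\{r(x),\mu_\alpha\}-\ell\beta\ \le\ g_\ell(x)\ \le\ r(x)+2(1-\lambda)\min\{\mu_\alpha,\delta(x)\}+\lambda\operatorname{Top}r+\ell\beta .$$

Setting $\alpha=\ell=1$ and $\beta=0$, and taking expectations, gives (1).

*Proof.* Write (5) as $g_{\ell+1}=\frac12(g^-+g^+)$, where $g^-$ is the Low term and $g^+$ is the Top term. Assume inductively that $|g_\ell-g_\ell\circ\phi|\le2\ell\beta$, which holds for $\ell=0$.

The function $d(\phi x,\cdot)\pm g_\ell$ is then within $2\ell\beta$ of $F\circ\phi$, where $F=d(x,\cdot)\pm g_\ell$ is 2-Lipschitz. So each of $g^-$ and $g^+$ changes by at most $2(\ell+1)\beta$ when $x$ is replaced by $\phi x$. This continues the induction. By (3) and (2),

$$\begin{aligned}2g_{\ell+1}(x)+2(\ell+1)\beta&\ge g^-(x)+g^+(\phi x)\\&\ge\operatorname{Low}[d(x,\cdot)+d(\phi x,\cdot)]\ \ge\ 2\max\{r(x),\mu_\alpha\},\end{aligned}$$

which is the lower bound.

For the upper bound, let $h_\ell=g_\ell-r$ and $\ell\ge1$. The lower bound gives $d(x,y)-g_\ell(y)\le r(x)+\ell\beta$ for all $y$, so $g^+(x)\le r(x)+\ell\beta$. Since $g_\ell$ is 1-Lipschitz, $g^-(x)\le g_\ell(x)+2\delta(x)$. Hence

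$$h_{\ell+1}(x)\le\tfrac12h_\ell(x)+\delta(x)+\tfrac12\ell\beta .$$

Starting from $h_1\le\operatorname{Top}r$, induction gives $h_\ell(x)\le2(1-\lambda)\delta(x)+\lambda\operatorname{Top}r+\ell\beta$. The Lipschitz property also gives $h_\ell(x)\le g_\ell(z)=h_\ell(z)$, so $\delta(x)$ may be replaced by $\delta(z)=\mu_\alpha$. ∎

**Corollary 2 (exact principle).** *Suppose the noise is symmetric, and let $\ell=1+\lceil2\log_2(1/\alpha)\rceil$. Then*

$$f_i\le E[g_\ell(s_i)\mid t_i]\le f_i+2\mu_\alpha+\alpha\mu .$$

*Moreover, for almost every type, $E[g_\ell(s_i)\mid t_i]\to f_i$ as $\alpha\to0$.*

*Proof.* Since $\operatorname{Top}r\le\mu/\alpha$, Theorem 1 gives $0\le g_\ell-r\le2\min\{\mu_\alpha,\delta\}+\alpha\mu\le3\mu$. As $\alpha\to0$, we have $\delta(x)\to0$ on the support of $\nu$, which has full measure. Apply dominated convergence. ∎

The limit holds even if no worker is close to the truth.

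### 3.1 Concentration bounds

Let the noise be symmetric. We may generate $s_j$ by drawing $x_j$ from the same law and reflecting it according to a fair coin. We condition on $x_1,\dots,x_n$, so the errors are fixed and only the coins are random. Set

$$V=\{x_j,\phi x_j:j\le n\},\qquad \xi=\sqrt n\ln n,\qquad T=\lceil3\log_2n\rceil+3.$$

For weights $w,\bar w\in[0,1]^n$, writing $[x]$ for a unit mass at $x$, define

$$\omega=\sum_jw_j[s_j],\qquad\bar\omega=\sum_j\bar w_j\frac{[x_j]+[\phi x_j]}2,\qquad Q(x)=\int\big(d(x,y)-r(y)\big)\,d\omega(y).$$

A bar marks a quantity computed from $\bar\omega$. Both $\bar Q$ and the scores $\bar g_\ell$ are $\phi$-invariant.

Call $\bar w$ *balanced* if

$$\Big|\sum_{j:F(s_j)>\theta}\bar w_j-\bar\omega(F>\theta)\Big|\le\xi$$

for every real $\theta$ and every $F$ of the form $d(x,\cdot)-r$ or $\pm d(x,\cdot)-\bar g_\ell$. Here $x\in V$, $0\le\ell<T$, and $\bar g_\ell$ is a score of $(\bar\omega,q)$ for any positive integer $q\le|\bar\omega|$.

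These functions have $O(n^3\log n)$ superlevel sets in $V$. By Hoeffding's inequality, for large $n$, a vector $\bar w$ that does not depend on the coins is balanced except with probability at most $n^4e^{-2\ln^2n}$.

**Lemma 3.** *Let $\bar w$ be balanced. Let $w$, which may depend on the coins, satisfy $\|w-\bar w\|_1+\xi\le X$. The following hold on $V$.*

*(a) We have $|Q-\bar Q|\le3Xr$, $\ Q\le|\omega|r$, $\ \bar Q\le|\bar\omega|r$, and $\bar Q(x)\ge\int(r(x)-r(y))_+\,d\bar\omega(y)$.*

*(b) Suppose $w_j=\bar w_j=0$ whenever $e_j>R$, and let $q\le\min\{|\omega|,|\bar\omega|\}$ be a positive integer. Then*

$$|g_T-\bar g_T|\le\frac{4RTX}q,\qquad r\le\bar g_T\le r+2\operatorname{Low}_{\bar\omega,q}r+\frac R{4n^3}.$$

*Proof.* The measures $\omega$ and $\bar\omega$ differ by at most $X$ in total mass and on each superlevel set above.

(a) The function $F=d(x,\cdot)-r$ takes values in $[-r(x),r(x)]$. This gives the two upper bounds, and also

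$$Q(x)=-r(x)|\omega|+\int_{-r(x)}^{r(x)}\omega(F>\theta)\,d\theta .$$

The same identity holds for $\bar Q$, so $|Q-\bar Q|\le3Xr$. The last inequality follows from (2).

(b) The function $F=\pm d(x,\cdot)-\bar g_\ell$ is 2-Lipschitz, so its values on $\{r\le R\}$ lie in an interval of length $4R$. By (4), its Top under $\omega$ and under $\bar\omega$ differ by at most $4RX/q$. Tail averages are 1-Lipschitz in the supremum norm, so

$$\max_V|g_{\ell+1}-\bar g_{\ell+1}|\le\max_V|g_\ell-\bar g_\ell|+4RX/q.$$

This proves the first claim. The second is Theorem 1 for $\bar\omega/|\bar\omega|$, which has $\beta=0$. ∎

**Corollary 4.** *Run (5) on the reports with unit masses and an integer $q\le n/2$. Let $R=\max_je_j$, and let $\delta_i$ be the mean of the $2q$ smallest entries in row $i$ of $D$. For large $n$, with probability at least $1-n^{-\ln n}$, every worker satisfies*

$$-\varepsilon\le g_T(s_i)-e_i\le2\min\{m_q,\delta_i\}+\varepsilon,\qquad\text{where }\varepsilon=O(R\sqrt n\log^2n/q).$$

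*Proof.* Apply Lemma 3(b) with all weights equal to $1$, and apply Theorem 1 to $\bar\omega/n$. We have $\operatorname{Low}_{\bar\omega,q}r=m_q$. Also $\operatorname{Low}_{\bar\omega,q}d(s_i,\cdot)\le\delta_i$, because $\bar\omega\ge\omega/2$. ∎

### 3.2 Arbitrary distance metrics

Meir et al. prove (1) under a weaker assumption, which we call *weak symmetry*: $\phi$ is a measure-preserving bijection with $d(x,\phi x)=2r(x)$, but need not be an isometry. Exact recovery is still possible, by a quadratic program.

**Theorem 5.** *Let the reports be i.i.d. from a weakly symmetric $\nu$ with $r\le R$ almost surely, and let $\nu_n$ be their empirical law. Let $\hat e$ minimize $\sum_i\hat e_i^2$ subject to $\hat e_i+\hat e_j\ge d_{ij}$ for all $i,j$, including $i=j$. Then, almost surely,*

$$\frac1n\sum_i(\hat e_i-e_i)^2\le4R\,W_1(\nu_n,\nu)\longrightarrow0,$$

*where $W_1$ is the Wasserstein distance.*

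*Proof.* Let $g(x)=\min_j(\hat e_j+d(x,s_j))$. This function is 1-Lipschitz and satisfies $g(x)+g(y)\ge d(x,y)$ on all of $Z$. Since $0\le g(s_i)\le\hat e_i$, minimality forces $g(s_i)=\hat e_i$. Put $h=g-r$.

The triangle inequality gives $r\circ\phi\ge r$. The two sides have the same law, so they are equal almost surely. Hence $h+h\circ\phi\ge0$ almost surely, and

$$\int rh\,d\nu=\tfrac12\int r\,(h+h\circ\phi)\,d\nu\ge0.$$

The vector $e$ is feasible and the feasible set is convex, so $\langle\hat e,e-\hat e\rangle\ge0$. Therefore

$$\int h^2\,d\nu_n\le-\int rh\,d\nu_n\le\int rh\,d(\nu-\nu_n).$$

Since $\|\hat e\|_2\le\|e\|_2$, some $\hat e_j$ is at most $R$. Thus $|h|\le2R$ on $\{r\le R\}$, and $rh$ is $4R$-Lipschitz there. This proves the inequality. Finally, in a bounded separable metric space $W_1(\nu_n,\nu)\to0$ almost surely (Dudley 2002, Chapter 11). ∎

## 4 Finite Crowds and Optimal Bounds

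The sampling error in Corollary 4 scales with the error of the worst worker. Our main result removes this dependence.

**Theorem 6 (sharp Anna Karenina principle).** *For every $\gamma\in(0,\frac12]$ there are a number $n_0(\gamma)$ and a deterministic polynomial-time algorithm, with input $D$ and $K$, such that the following holds. Let $Z$ have a reflection, let the reports be independent and symmetric, and let $n\ge n_0(\gamma)$ and $n^{1/2+\gamma}\le K\le n$. With probability at least $1-n^{-\ln n}$, the output satisfies*

$$e_i\ \le\ \hat e_i\ \le\ e_i+\big(2+24n^{-\gamma/5}\big)\,m_K\qquad\text{for all }i.$$

The algorithm discards distant workers while keeping the rest nearly symmetric. It has two ways to trim. Average distance disturbs symmetry very little, but works only when enough of the remaining workers are near the truth. Otherwise we use the mirror score. This disturbs symmetry more, but removes so many workers that it is needed only $O(1/\gamma)$ times.

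### 4.1 Trimming the crowd

Throughout, $n$ is large in terms of $\gamma$ alone, and "score" means $g_T$. Set

$$k=\lceil K/2\rceil,\qquad\Lambda=n^{\gamma^2/100},\qquad\eta=n^{-\gamma/5},\qquad\psi(y)=\min\{1,(2-y)_+\}.$$

**Algorithm 1** (input: $D$, $k$, and a guess $\rho$ for an upper bound on $e_{(k)}$).

1. Let $c$ be a report of least average distance. If $\rho=0$, return $\hat e_i=d(s_i,c)$. Otherwise measure all distances in units of $\rho$.
2. Set $w_j=\psi(d(s_j,c)/n^2)$ and $R=3n^2$.
3. While $R>n^{\gamma/4}$, perform a *round*:
   - (a) Compute the score $g$ of $(\omega,k)$, and let $M(u)=\omega(g\le u)$.
   - (b) Among the values $u=64^aR/\Lambda^2\le R/\Lambda$, with $a=0,1,\dots$, choose one minimizing $M(64u)/M(u)$. Set $q=\lfloor M(u)/2\rfloor$.
   - (c) If $|\omega|\le qu$, the round is *flat*: set $G(s_i)=\frac1q\big(\sum_jw_jd_{ij}-\min_{i'}\sum_jw_jd_{i'j}\big)$. Otherwise it is *steep*: let $G$ be the score of $(\omega,q)$.
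   - (d) Replace $w_j$ by $w_j\,\psi\big(G(s_j)/(6u)\big)$, and $R$ by $32u$.
4. Compute the score $g$ of $(\omega,k)$, and return $\hat e_i=\rho\,(g(s_i)+\eta/3)$.

If a step is undefined, the algorithm returns zeros. Each round divides $R$ by at least $\Lambda/32\ge\sqrt\Lambda$, so there are at most $600/\gamma^2$ rounds.

**Shadow weights.** A *plan* consists of a positive distance $\rho$ between two points of $V$, together with a choice of $a$, $q$, and flat or steep for each of at most $600/\gamma^2$ rounds. Its *shadow* starts from $\bar w_j=\psi(e_j/n^2)$, in units of $\rho$. It then applies the updates in (c) and (d) with the prescribed choices and with $\bar\omega$ in place of $\omega$. We ignore plans for which this is undefined.

The functions $\bar G$ in these updates are $\phi$-invariant, so the shadow of a fixed plan does not depend on the coins. There are $n^{O(1/\gamma^2)}$ plans. Let $\mathcal E$ be the event that all their shadows, and the all-ones vector, are balanced. Then

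$$\Pr[\mathcal E]\ge1-n^{O(1/\gamma^2)}e^{-2\ln^2n}. \tag{6}$$

**Lemma 7.** *On $\mathcal E$, for every entry $\rho$ of $D$ with $\rho\ge e_{(k)}$, the output of Algorithm 1 satisfies $e_i\le\hat e_i\le e_i+2m_k+\eta\rho$ for all $i$.*

*Proof.* Call worker $j$ *good* if $e_j\le\rho$. At least $k$ workers are good.

*Initialization.* With all weights equal to $1$, the report $c$ minimizes $Q$ among the reports. Comparing it with a good report, Lemma 3(a) gives

$$k\,(r(c)-\rho)-3\xi\,r(c)\le Q(c)\le n\rho .$$

Since $3\xi\le k/2$, we get $r(c)\le2(n+k)\rho/k\le n\rho$. This settles the case $\rho=0$. From now on $\rho=1$.

Let $\bar w$ be the shadow of the plan followed so far. We maintain three invariants:

- **(I1)** $w_j=\bar w_j=1$ for every good $j$.
- **(I2)** $w_j=\bar w_j=0$ whenever $e_j>R$.
- **(I3)** $\|w-\bar w\|_1+\xi\le X$, where $X\le n^{1/2+\gamma/2}$.

Since $|d(s_j,c)-e_j|\le n$, they hold after Step 2 with $X=\xi+1$. Note that (I3) implies $X/k\le2n^{-\gamma/2}$.

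*The choice of scale.* Suppose the invariants hold at the start of a round. Then $R/\Lambda^2\ge n^{0.24\gamma}$, and Lemma 3(b) gives

$$|g(s_j)-e_j|\le3+4RTX/k\le R/(2\Lambda^2)\qquad\text{for all }j.$$

In particular $M(u)\ge k$ for every candidate $u$. There are at least $\log_{64}\Lambda$ candidates, and their ratios multiply to at most $n$. So the chosen ratio is at most $L=64^{100/\gamma^2}$. It follows that $q\ge k/3$ and

$$\bar\omega(r\le2u)\ge M(u)-X\ge q,\qquad\omega(r\le32u)\le M(64u)\le3Lq. \tag{7}$$

*The trimming function.* Let $A=120$ in a flat round and $A=4\Lambda^2T$ in a steep round. We claim:

- (i) $G,\bar G\le6u$ at good reports.
- (ii) $G,\bar G\ge r/2-4u$ at all reports.
- (iii) $|G-\bar G|\le AuX/q$ at reports with $r\le32u$.

In a flat round, $G=(Q-\min Q)/q$ and $\bar G=(\bar Q-\min\bar Q)/q$, with minima taken over the reports. Lemma 3(a) and (7) give $\bar Q\ge q(r-2u)_+$. As $X/q\le1/24$, both $Q$ and $\bar Q$ are at least $q(r/2-2u)$. At a good report both are at most $|\omega|+X\le2qu$.

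Hence both minima are at most $2qu$, which proves (ii), and both are attained where $r\le8u$. By Lemma 3(a) they differ by at most $24Xu\le qu$. In particular both are at least $-qu$, which proves (i). Finally $|G-\bar G|\le(3r+24u)X/q$, which proves (iii).

In a steep round, Lemma 3(b), (7), and $R\le\Lambda^2u$ give

$$r\le\bar G\le r+4u+1,\qquad|G-\bar G|\le4\Lambda^2TuX/q\le u.$$

All three claims follow.

*The update.* Claim (i) preserves (I1). By (ii), both new weights vanish when $e_j>32u$, which gives (I2) for the new $R$. Since $\psi$ is 1-Lipschitz with values in $[0,1]$, (iii) and (7) show that $\|w-\bar w\|_1$ grows by at most

$$\sum_{j:\,e_j\le32u}w_j\frac{|G(s_j)-\bar G(s_j)|}{6u}\le3Lq\cdot\frac{AX}{6q}=\frac{LAX}2 .$$

So we may replace $X$ by $LAX$.

After a steep round, the remaining mass is at most $3Lq<3L|\omega|/u\le n^{-\gamma/5}|\omega|$. The mass never increases, starts at most at $n$, and by (I1) stays at least $k\ge\sqrt n$. Thus at most $2.5/\gamma$ rounds so far, including this one, were steep. The new $X$ is therefore at most

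$$(\xi+1)\,(120LT)^{600/\gamma^2}\Lambda^{5/\gamma}=n^{1/2+\gamma/20+o(1)},$$

which restores (I3).

*The output.* In Step 4 we have $R\le n^{\gamma/4}$, so both $4RTX/k$ and $R/(4n^3)$ are at most $\eta/3$. By (I1), $\operatorname{Low}_{\bar\omega,k}r=m_k$. Lemma 3(b) now gives the result. ∎

*Proof of Theorem 6.* Run Algorithm 1 with $\rho$ ranging over the entries of $D$ in decreasing order. Return the first output whose $k$-th smallest entry $\hat e_{(k)}$ is at least $\rho/2$. This takes $O(\gamma^{-2}n^4\log^2n)$ arithmetic operations.

Let $i$ be the worker of rank $k$ in the order of errors. Each of the $k-1$ earlier workers $j$ has $d_{ij}\le2e_{(k)}$. Given $s_i$, by (2), each independently has $d_{ij}\ge e_{(k)}$ with probability at least $1/2$. So, except with probability at most $2^{1-k}$, the matrix $D$ has an entry $\rho^*\in[e_{(k)},2e_{(k)}]$. By (6), this event and $\mathcal E$ hold together with probability at least $1-n^{-\ln n}$.

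On these events, Lemma 7 applies to every $\rho\ge\rho^*$. At $\rho^*$ it gives $\hat e_{(k)}\ge e_{(k)}\ge\rho^*/2$, so the scan stops at some $\rho\ge\rho^*$. For that value,

$$\rho/2\le\hat e_{(k)}\le3e_{(k)}+\eta\rho,$$

and $\eta\le1/4$ gives $\rho\le12e_{(k)}$. At least half of the $K$ smallest errors are at least $e_{(k)}$, so $\rho\le24m_K$. Since $m_k\le m_K$, Lemma 7 yields the theorem. ∎

### 4.2 Lower bounds

**Theorem 8.** *The following hold as $n\to\infty$ for every estimator based on $D$, even a randomized one.*

*(a) (The constant.) There is symmetric noise on $Z_n$ such that, for $K\le n/4$ and any constants $a\le b$ with $b-a<2$,*

$$\Pr[\,a\,m_K\le\hat e_i-e_i\le b\,m_K\text{ for all }i\,]\le\tfrac13+o(1).$$

*(b) (The exponent.) For i.i.d. $N(z,1)$ reports on the line, $K=o(\sqrt n)$, and any constant $C$,*

$$\Pr[\,|\hat e_1-e_1|\le Cm_K\,]\to0.$$

*(c) (Symmetry.) There is i.i.d. noise with mean zero in a normed plane such that $m_K=0$ for $K\le n/5$ with probability $1-o(1)$, yet $\max_i|\hat e_i-e_i|\ge\mu/2>0$ with probability at least $\frac12-o(1)$.*

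*Proof.* (a) Let $p_j=(\mathbf 1_j,0)$ and $v_j=(0,\mathbf 1+2\cdot\mathbf 1_j)$, where $\mathbf 1$ is the all-ones vector. Worker $j$ joins one of three groups uniformly at random. In the first she reports $\pm p_j$ with a random sign, in the second $v_j$, and in the third $-v_j$. This noise is symmetric. The error is $1$ in the first group and $3$ in the others.

Distinct workers are at distance $2$ within a group and $4$ across groups. So $D$ reveals only the unlabeled partition, and given $D$ each part is equally likely to be the first group. With probability $1-o(1)$ all parts have size at least $n/4$, and then $m_K=1$. The intervals $[1+a,1+b]$ and $[3+a,3+b]$ are disjoint, so any output succeeds for at most one of the three possibilities.

(b) The matrix $D$ is a function of the deviations from the sample mean. These are independent of the sample mean, whose law is $N(z,1/n)$. Given the deviations, $e_1$ therefore has density at most $\sqrt n$.

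Let $\tau=K^{1/2}n^{-3/4}$. The number of errors below $\tau$ is binomial with mean $\Theta(n\tau)$, and $n\tau/K\to\infty$. So $m_K\le\tau$ with probability $1-o(1)$. The probability of success is at most $2C\tau\sqrt n+o(1)$, which tends to zero.

(c) In $(\mathbb R^2,\|\cdot\|_\infty)$ with $z=0$, let the reports be uniform on $(0,0)$, $(2,0)$, $(-1,3)$, $(-1,-3)$. Their mean is zero, $\mu=2$, and about a quarter of the workers are exactly right. Exchanging the first two points preserves $D$ and the law of the reports. Except with probability $2^{-n}$, it changes some worker's error by $2$. No output is within less than $1$ of both error vectors. ∎

## 5 Aggregation

When labels cannot be averaged, aggregation amounts to selecting one report.

**Corollary 9.** *On the event of Theorem 6, the report with the least $\hat e_i$ has error at most*

$$e_{(1)}+(2+o(1))\,m_K\le(3+o(1))\,m_K.$$

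*For $K\le n/4$, no selection rule based on $D$ achieves a constant smaller than $3$ with probability tending to one.*

*Proof.* The error of the selected report is at most $\min_i\hat e_i$, which Theorem 6 bounds as stated. In the instance of Theorem 8(a), any rule selects a report with error $3=3m_K$ with probability $\frac23-o(1)$. ∎

Selecting the least average distance can be polynomially worse. Generalize the running example to $K$ good workers, with $2\le K<n$, and $n-K$ poor workers who report $\pm(0,\Delta\cdot\mathbf 1_j)$. A good row sum of $D$ minus a poor row sum equals

$$\big[2(K-1)+(n-K)(\Delta+1)\big]-\big[K(\Delta+1)+(n-K-1)\Delta\big]=n-2-(K-1)\Delta .$$

For $1<\Delta<(n-2)/(K-1)$, average distance prefers every poor worker to every good one. With $K=\lceil n^{0.6}\rceil$, its choice can have error of order $n^{0.4}m_K$, against $(3+o(1))m_K$ in Corollary 9.

## 6 Conclusion

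Under symmetric noise, pairwise distances measure competence at the scale of the best workers, whatever the norm and however poor the rest of the crowd. A group of $n^{1/2+\gamma}$ good workers suffices, and the slack is $2+o(1)$ times their mean error. Both the exponent and the constant are optimal.

The threshold $n_0(\gamma)$ in our proof is very large, so the trimming algorithm is of theoretical interest. The plain recursion (5) is the natural candidate for practice, and we have not tested it on data. It remains open whether $K=\sqrt n\,\mathrm{polylog}\,n$ suffices in Theorem 6.
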